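# LIMIT DISTRIBUTIONS AT OPTIMAL RATES: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimator of a real functional, based on i.i.d. observations, converges uniformly at a rate $n^\alpha L(n)\to\infty$, with $L$ slowly varying, to limit distributions from a weakly compact set. For every $\alpha\ge0$ we determine exactly those sets for which the rate can be improved in every model. If $\alpha<1/2$, it can always be improved; neither centering nor moments are needed. If $\alpha=1/2$, a distribution is a uniform limit at an optimal rate in some model if and only if it has an absolutely continuous density with sub-Gaussian score. If $\alpha>1/2$, the criterion is a square summability condition on the effect of small shifts.

*Key words and phrases:* Rate bounds, uniform convergence, U-statistics, comparison of experiments.

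## 1. Introduction

Consider $n$ independent observations from an unknown member $P$ of a family $\mathfrak P$ of distributions on $(X,\mathcal A)$, and estimators $\kappa^{(n)}$ of a real functional $\kappa(P)$. Suppose that the distribution of $c_n(\kappa^{(n)}-\kappa(P))$ tends to $Q_P$, uniformly in $P$, where $c_n=n^\alpha L(n)$. We ask when the limit distributions alone reveal that the rate $c_n$ is not optimal.

Pfanzagl ((1999), Theorem 2.1) gave a sufficient condition. If $\alpha\in(0,1/2)$, and the $Q_P$ have mean zero and uniformly integrable moments of order $1/(1-\alpha)$, then averaging over disjoint blocks yields a better rate. Nothing is assumed about the model. For $\alpha=1/2$ his method gives a normal limit at the same rate, and it does not apply to $\alpha>1/2$.

Other restrictions on limit distributions use the structure of the model. Pfanzagl (2000) excludes uniform limits for $\alpha<1/2$ under assumptions on how the rate bound arises. The convolution theorem of Hájek (1970) and the results of van der Vaart (1991) and Hirano and Porter (2012) rest on local asymptotic normality. The spread inequality (see Klaassen (2023)) involves a score function of the model. The bias-variance bounds of Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023) start from distances between members of $\mathfrak P$. For block averaging in cube-root problems, and its failure to be uniform, see Banerjee *et al.* (2019).

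We keep Pfanzagl's model-free framework and obtain a condition that is necessary and sufficient, for every $\alpha\ge0$. We define a property $(C_\alpha)$ of a single distribution. If the $Q_P$ lie in a weakly compact set none of whose members has this property, the rate can be improved. Conversely, every distribution with this property is a uniform limit at an optimal rate in some model. That model is constructed for the purpose; a given model may admit fewer limits.

Disjoint blocks treated as a sample from the shift family of $Q_P$ do not carry enough information for this result (Example 4.2). We combine U-statistics of many different orders and bound their joint variance by an inequality valid for every $P$.

Section 2 states the theorem. Sections 3 and 4 make the condition explicit for $\alpha\le1/2$ and examine it for $\alpha>1/2$. Section 5 contains the proof of the theorem and the lemmas.

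## 2. The main result

We write $P\circ h$ for the distribution of $h$ under $P$, $\Phi$ for the standard normal distribution function, and $d$ for the bounded Lipschitz metric on distributions on $\mathbb R$. Throughout, $\mathfrak P_n\subset\mathfrak P$ is a nonincreasing sequence of nonempty sets, and
$$c_n=n^\alpha L(n)\to\infty,\qquad \alpha\ge0,\quad L\text{ positive and slowly varying}.\tag{2.1}$$
Uniform convergence means
$$\lim_{n\to\infty}\sup_{P\in\mathfrak P_n}d\big(P^n\circ c_n(\kappa^{(n)}-\kappa(P)),\,Q_P\big)=0.\tag{2.2}$$
If $\{Q_P\}$ is tight, (2.2) follows from the same relation for the Kolmogorov distance. Following Pfanzagl ((1999), Definition 5.2), we call $c_n$ a *rate bound* if for every estimator sequence $T_n$ there is $u>0$ with
$$\limsup_{n\to\infty}\inf_{P\in\mathfrak P_n}P^n\{c_n|T_n-\kappa(P)|<u\}<1.$$
A rate bound that is attained is called *optimal*.

A *test* is a measurable function with values in $[0,1]$. For a distribution $Q$ and a test $f$ on $\mathbb R$, put $m_f(t)=\int f(z+t)\,Q(dz)$. Let
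$$\Delta_Q(t,p)=\sup\{m_f(0)-m_f(\vartheta):\ f\text{ a test},\ m_f(0)\le p,\ |\vartheta|\le t\}.$$
This is the largest loss that a test of size at most $p$ can suffer under a shift of at most $t$. It is nondecreasing in both arguments and at most $p$. Put $\omega(p)=(p\log(e/p))^{1/2}$, an increasing function on $(0,1]$ with $\omega(1)=1$.

**DEFINITION 2.1.** $Q$ fulfills $(C_\alpha)$ if there are numbers $A\ge0$ and $a_0,a_1,\ldots\ge0$ with $\sum a_i^2<\infty$ such that
$$\Delta_Q\big((2^{-i}p)^\alpha,p\big)\le 2^{-i/2}p\,\big(a_i+A\,\omega(p)\big)\qquad\text{for } i\ge0,\ 0<p\le1.\tag{2.3}$$

The condition becomes weaker as $\alpha$ grows.

**THEOREM 2.1.** *Let $c_n$ be as in* (2.1).

(i) *Let $\mathfrak Q$ be a weakly compact set of distributions, none of which fulfills $(C_\alpha)$. If* (2.2) *holds with $Q_P\in\mathfrak Q$, there is an estimator sequence $\hat\kappa^{(n)}$ such that*
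$$\lim_{n\to\infty}\inf_{P\in\mathfrak P_n}P^n\{c_n|\hat\kappa^{(n)}-\kappa(P)|<u\}=1\qquad\text{for every }u>0.\tag{2.4}$$

(ii) *Let $Q$ fulfill $(C_\alpha)$. Then there are a countable family $\mathfrak P$, a functional $\kappa$ and estimators $\kappa^{(n)}$ such that $P^n\circ c_n(\kappa^{(n)}-\kappa(P))\to Q$ in total variation, uniformly on $\mathfrak P$, and $c_n$ is a rate bound for $\mathfrak P_n\equiv\mathfrak P$.*

Thus, for compact $\mathfrak Q$, relation (2.2) implies (2.4) in every model if and only if no member of $\mathfrak Q$ fulfills $(C_\alpha)$. In particular, $(C_\alpha)$ characterizes the distributions $Q$ that are, in some model, the common uniform limit of an estimator sequence at an optimal rate $n^\alpha L(n)$.

**COROLLARY 2.1.** *In the situation of Theorem* 2.1 (i), *assume that $\mathfrak Q$ contains no point mass, and let $v:\mathfrak Q\to(0,\infty)$ be continuous. Then some estimator sequence converges to $N(0,v(Q_P))$, uniformly on $\mathfrak P_n$, at a rate $\hat c_n$ with $\hat c_n/c_n\to\infty$.*

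No speed of convergence is assumed in (2.2), and none is asserted for $\hat c_n/c_n$.

## 3. The case $\alpha\le1/2$

**PROPOSITION 3.1.** *For $\alpha\in[0,1/2)$, no distribution fulfills $(C_\alpha)$. Hence* (2.1) *and* (2.2) *imply* (2.4) *whenever $\{Q_P:P\in\mathfrak P\}$ is tight.*

PROOF. Since $m_\Phi'$ is positive and continuous, $\Delta_Q(t,1)\ge bt$ for $t\le1$ and some $b>0$. With $p=1$, (2.3) would give $2^{-i\alpha}=O(2^{-i/2})$, which is false. Now apply Theorem 2.1 (i) to the closure of $\{Q_P\}$. □

This contains part (i) of Pfanzagl's theorem, without the conditions on means and moments, and covers logarithmic rates as well. Corollary 2.1, with $v$ the variance, contains his part (ii) for $\alpha<1/2$.

Tightness cannot be omitted. In the family of all $N(\mu,\sigma^2)$, and for $0<\alpha<1/2$, the mean of the first $\lceil n^{2\alpha}\rceil$ observations satisfies (2.2) with $c_n=n^\alpha$. Yet $\mu$ has no uniformly consistent estimator.

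**PROPOSITION 3.2.** *$Q$ fulfills $(C_{1/2})$ if and only if it has an absolutely continuous density $q$ with*
$$\int\exp\big(b\,(q'/q)^2\big)\,dQ<\infty\qquad\text{for some }b>0.\tag{3.1}$$

PROOF. Assume $(C_{1/2})$. Let $f$ be a smooth test with bounded derivative and $p=m_f(0)>0$. Dividing (2.3) by $(2^{-i}p)^{1/2}$ and letting $i\to\infty$ gives
$$\Big|\int f'\,dQ\Big|\le Ap\,(\log(e/p))^{1/2}.$$
If $p=0$, the left side vanishes, because $m_f$ has a minimum at $0$. It follows that the distributional derivative $Q'$ is a finite signed measure, so $Q$ has a density $q$ of bounded variation. Approximating indicators in $L_1(Q+|Q'|)$ yields
$$|Q'(B)|\le A\,Q(B)\big(\log(e/Q(B))\big)^{1/2}$$
for Borel sets $B$. Therefore $Q'\ll Q$, the density is absolutely continuous, and $dQ'/dQ=q'/q$. For $B=\{\pm q'/q>y\}$ we obtain $Q(B)\le\exp(1-y^2/A^2)$. This proves (3.1).

Conversely, (3.1) bounds the upper $u$-quantile of $|q'/q|$ by $C(\log(e/u))^{1/2}$. Integrating over $u\in(0,p)$ gives $|m_f'(\vartheta)|\le C'p(\log(e/p))^{1/2}$ wherever $m_f(\vartheta)\le p$. Hence $\Delta_Q(t,p)\le C'tp(\log(e/p))^{1/2}$, which is (2.3) with $a_i=0$. □

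*Example 3.1.* The density proportional to $\exp(-z^4)$ has mean zero, all moments and finite Fisher information, but violates (3.1). If it is a uniform limit at the rate $n^{1/2}$, Pfanzagl's theorem gives a normal limit at that rate. Corollary 2.1 gives one at a faster rate.

The Laplace distribution satisfies (3.1). It is therefore a uniform limit at an optimal rate $n^{1/2}$ in some model, although it has no normal convolution factor. So uniformity and rate optimality alone do not imply Hájek's convolution theorem. For limits satisfying (3.1), we do not sharpen Pfanzagl's statement about normal limits at the same rate.

## 4. The case $\alpha>1/2$

**PROPOSITION 4.1.** *Let $\alpha>1/2$, and let $Q$ have a log-concave density $q$ and distribution function $F_Q$. Then $(C_\alpha)$ holds if and only if, for some constant $C$,*
$$q\le C\min(F_Q,1-F_Q)^{1-\alpha}\qquad\text{on }\{0<F_Q<1\}.\tag{4.1}$$

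PROOF. Assume $(C_\alpha)$ and fix $i$ with $2^{-i/2}(a_i+A)\le1/2$. Let $p=F_Q(z)\in(0,1)$. Since $F_Q$ is log-concave, $F_Q(z-p/q(z))\le p/e$. Thus $\Delta_Q(p/q(z),p)>p/2$, and (2.3) forces $p/q(z)>(2^{-i}p)^\alpha$. The same argument applies to $1-F_Q$.

Conversely, assume (4.1) with $\alpha\le1$. The shift family has monotone likelihood ratios, so half-lines are extremal in the definition of $\Delta_Q$. Hence $\Delta_Q(t,p)\le Ctp^{1-\alpha}$. This is (2.3) with $A=0$ and $a_i=C2^{-i(\alpha-1/2)}$. Since $q$ is bounded, $(C_1)$ always holds, which settles $\alpha>1$. □

*Example 4.1.* The exponential and uniform distributions fulfill $(C_\alpha)$ exactly for $\alpha\ge1$. The Weibull distribution with shape $b\ge1$ does so exactly when $\alpha\ge1/b$ and $\alpha>1/2$. So, in any model, an estimator with a fixed exponential uniform limit at a rate $n^\alpha$, $0<\alpha<1$, can be improved in rate.

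Let $H(t)$ be the Hellinger distance between $Q$ and its shift by $t$, that is, the $L_2$-distance between the square roots of their densities with respect to a dominating measure.

**PROPOSITION 4.2.** *Let $\alpha>1/2$. Then $(C_\alpha)$ implies $H^2(t)=O(t^{1/\alpha})$ as $t\downarrow0$. It is implied by $H^2(t)=O(t^b)$ for some $b>1/\alpha$.*

PROOF. The first assertion follows from Lemma 5.4 and (5.8), since Markov kernels do not decrease the Hellinger affinity. For the second, use $\Delta_Q(t,p)\le2p^{1/2}\sup_{0\le\vartheta\le t}H(\vartheta)$. This gives (2.3) with $A=0$ and $a_i=C2^{-i(\alpha b-1)/2}$. □

*Example 4.2.* For every $\alpha>1/2$ there is a $Q$ that violates $(C_\alpha)$ although $H^2(t)=o(t^{1/\alpha})$.

Fix an integer $D\ge3\alpha$. For $j\ge1$ put $t_j=2^{-Dj}$, $\rho_j=2^jt_j^{1/\alpha}\le4^{-j}$ and
$$\psi_j(z)=(\rho_j/j)^{1/2}\sin(\pi z/t_j)\,1_{[2^{-j},\,2^{1-j}]}(z).$$
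Let $q=q_0(1+\sum\psi_j)$, where $q_0$ is a compactly supported density with Lipschitz square root and $q_0=1/2$ on $[0,1]$. Each $\psi_j$ is Lipschitz and has integral zero. Bounding the $L_2$-norms of $\psi_j$ and $\psi_j'$ gives
$$H(t)\le Ct+C\sum_jj^{-1/2}t_j^{1/(2\alpha)}\min(1,t/t_j)=o(t^{1/(2\alpha)}).$$
The set $\{\psi_j>0\}$ has mass at most $2^{-j}$, and it loses $2^{-j}(\rho_j/j)^{1/2}/\pi$ under the shift by $t_j$. Define $i_j$ by $2^{-i_j-1}<\rho_j\le2^{-i_j}$. These indices are distinct, and (2.3) would imply
$$a_{i_j}+A\omega(2^{-j})\ge(2j)^{-1/2}/\pi.$$
This contradicts $\sum a_i^2<\infty$.

For this $Q$, a sample of size $m$ from the shift family does not even allow the shift to be estimated at the rate $m^\alpha$. Nevertheless, Theorem 2.1 improves every estimator that converges uniformly to $Q$ at the rate $n^\alpha$.

## 5. Lemmas and proofs

For $Q\in\mathfrak Q$ and nonnegative numbers $g_n(P)$, write
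$$\overline{\lim}_Q\,g_n(P)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup\{g_n(P):P\in\mathfrak P_n,\ d(Q_P,Q)<\delta\},$$
with $\sup\emptyset=0$. In this section $C$ denotes absolute constants.

PROOF OF THEOREM 2.1 (i). Fix $Q\in\mathfrak Q$ and $\varepsilon\in(0,1)$, and let $N=\lfloor n/2\rfloor$. Since $c_n/c_N\to2^\alpha$, Lemma 5.1 reduces the assertion to finding estimators $T_n$ with
$$\overline{\lim}_Q\,P^n\{c_N|T_n-\kappa(P)|>2\varepsilon\}\le2\varepsilon.\tag{5.1}$$

Let $\tilde\kappa$ be $\kappa^{(N)}$ computed from the first $N$ observations, and put $\theta=c_N(\kappa(P)-\tilde\kappa)$. By tightness there is $K$ with $\overline{\lim}_QP^n\{|\theta|>K\}\le\varepsilon$. From now on we condition on $\tilde\kappa$ and assume $|\theta|\le K$. We construct an estimator $\hat\theta$ of $\theta$ and put $T_n=\tilde\kappa+\hat\theta/c_N$.

For $s\in(0,1]$ and a Lipschitz test $f$, let $k=\lfloor sN\rfloor$. Let $U(s,f)$ be the average of the kernel $f(c_k(\kappa^{(k)}-\tilde\kappa))$ over all ordered $k$-tuples of distinct indices among the next $N$ observations. We have
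$$c_k(\kappa^{(k)}-\tilde\kappa)=c_k(\kappa^{(k)}-\kappa(P))+(c_k/c_N)\theta.$$
Since $c_k/c_N\to s^\alpha$ and $\mathfrak P_n\subset\mathfrak P_k$, (2.2) gives
$$\overline{\lim}_Q\sup_{|\theta|\le K}\big|EU(s,f)-m_f(s^\alpha\theta)\big|=0.\tag{5.2}$$

*The case $\alpha<1/2$.* Let $\hat\theta$ minimize $|U(s,\Phi)-m_\Phi(s^\alpha\vartheta)|$ over $\vartheta\in[-K,K]$. With $b=\min_{[-K,K]}m_\Phi'>0$,
$$bs^\alpha|\hat\theta-\theta|\le2\,|U(s,\Phi)-m_\Phi(s^\alpha\theta)|.$$
By Lemma 5.2, $\operatorname{Var}U(s,\Phi)\le s$. So the probability of $|\hat\theta-\theta|>2\varepsilon$ is asymptotically at most $s^{1-2\alpha}/(b\varepsilon)^2$. A small $s$ gives (5.1).

*The case $\alpha\ge1/2$.* Put $\beta=1/(2\alpha)\le1$. Partition $[-K,K]$ into $R$ intervals, called cells, of length at most $4^{-1/\beta}\varepsilon$. Choose $i_0$ with $2^{-i_0}\le\varepsilon^{1/\alpha}$. Let $M$ be a large number, to be chosen last; $R$ and $i_0$ do not depend on it.

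*Step 1: Choice of tests.* The numbers
$$\sup_{0<p\le1}\Big(2^{i/2}p^{-1}\Delta_Q\big((2^{-i}p)^\alpha,p\big)-M\omega(p)\Big)_+,\qquad i\ge0,$$
are finite. They are not square summable, because $Q$ violates $(C_\alpha)$.

In the definition of $\Delta_Q$ it suffices to use Lipschitz tests: multiply $f$ by a constant slightly below one, and approximate in $L_1$ of the sum of $Q$ and its shift. Moreover, if $m_f(\vartheta)<m_f(0)\le p$, we may replace $0$ by the point between $0$ and $\vartheta$, closest to $\vartheta$, at which $m_f$ equals $m_f(0)$. On the remaining interval $m_f\le p$.

After translating the tests, we thus obtain a finite set $J$ of integers $i\ge i_0$ and, for $i\in J$, Lipschitz tests $f_i$ and numbers $p_i\in(0,1]$, $d_i>0$, $0<t_i\le(2^{-i}p_i)^\alpha$, such that $\sum_Jd_i^2\ge M^2$ and
$$m_{f_i}\le p_i\ \text{ on }[0,t_i],\qquad |m_{f_i}(t_i)-m_{f_i}(0)|=2^{-i/2}p_i\big(d_i+M\omega(p_i)\big).\tag{5.3}$$
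Put $b_i=d_i/(\sum_Jd_j^2)^{1/2}$. Let $w_i=\pm b_i2^{i/2}/p_i$, with the sign of $m_{f_i}(t_i)-m_{f_i}(0)$. Define
$$G(x)=\sum_Jw_i\,m_{f_i}(t_ix),\qquad\sigma=1+\sum_Jb_i\,\omega(p_i).$$
By (5.3), $G(1)-G(0)\ge M\sigma$.

*Step 2: Choice of a scale.* Since $G$ is Lipschitz and $\beta\le1$,
$$\Lambda=\sup_{0\le x<y\le1}\frac{|G(y)-G(x)|}{(y-x)^\beta}$$
is finite, and $\Lambda\ge M\sigma$. Choose $0\le x_0<x_1\le1$ such that, with $r=x_1-x_0$,
$$|G(x_1)-G(x_0)|\ge\tfrac34\Lambda r^\beta.\tag{5.4}$$

*Step 3: Comparison of two cells.* Take two cells at distance at least $\varepsilon$, with outer endpoints $\theta_0<\theta_1$. Put
$$x(\theta)=x_0+r\,\frac{\theta-\theta_0}{\theta_1-\theta_0},\qquad\lambda=\Big(\frac r{\theta_1-\theta_0}\Big)^{1/\alpha},\qquad s_i=\lambda t_i^{1/\alpha}.$$
Then $\lambda2^{-i_0}\le1$ and $s_i\le\lambda2^{-i}p_i\le1$. Define
$$W=\sum_Jw_i\,U\big(s_i,\ f_i(\,\cdot+t_ix(0))\big).$$
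Let $\theta\in[\theta_0,\theta_1]$. Because $s_i^\alpha\theta+t_ix(0)=t_ix(\theta)$, relation (5.2) shows that $EW$ approaches $G(x(\theta))$ uniformly. By (5.2) and (5.3), the kernel $F_i$ of the $i$-th U-statistic satisfies $EF_i\le2p_i$ once $n$ is large and $Q_P$ is close to $Q$.

We bound the standard deviation of $W$ by Lemma 5.2, with $k_i=\lfloor s_iN\rfloor$. For any $h$ as in that lemma, apply Lemma 5.3 to $F_i/2$, with $p=p_i$ and $\bar k=\lambda2^{-i}p_iN$. This gives
$$N^{-1/2}\sum_J|w_i|\,\big|E[F_iS_{k_i}(h)]\big|\le C\lambda^{1/2}\sum_Jb_i\Big(\omega(p_i)+\gamma_h\Big(\frac{2^i}{\lambda N}\Big)\Big)\le C\lambda^{1/2}\sigma.$$
The last step uses the Cauchy–Schwarz inequality and (5.6). The second sum in Lemma 5.2 is at most
$$\sum_J|w_i|\,s_i\,(2p_i)^{1/2}\le C\lambda\sum_{i\ge i_0}2^{-i/2}\le C\lambda^{1/2}.$$
Since $\lambda^{1/2}\le(r/\varepsilon)^\beta$ and $1\le\sigma\le\Lambda/M$, we conclude that
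$$(\operatorname{Var}W)^{1/2}\le C\varepsilon^{-\beta}M^{-1}\Lambda r^\beta.\tag{5.5}$$

If $\theta$ lies in the cell with endpoint $\theta_j$, $j=0,1$, then $|x(\theta)-x_j|\le4^{-1/\beta}r$. Hence $|G(x(\theta))-G(x_j)|\le\Lambda r^\beta/4$. Declare as winner the cell for which $G(x_j)$ is closer to $W$, the left one in case of a tie. By (5.4), a wrong decision requires $|W-G(x(\theta))|\ge\Lambda r^\beta/8$. By (5.5), its probability is asymptotically at most $C\varepsilon^{-2\beta}M^{-2}$, uniformly on the two cells.

*Step 4: The estimator.* We pass from tests to an estimator in the manner of Le Cam (1973). Let $\hat\theta$ be the midpoint of the first cell that wins against all cells at distance at least $\varepsilon$, and $\hat\theta=0$ if there is none. If the cell containing $\theta$ wins all its comparisons, then $|\hat\theta-\theta|\le2\varepsilon$. The probability that it does not is asymptotically at most $CR\varepsilon^{-2\beta}M^{-2}$. A large $M$ gives (5.1). □

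PROOF OF THEOREM 2.1 (ii). By the first assertion of Proposition 3.1, $\alpha\ge1/2$. Take $s_0$ and the processes of Lemma 5.4. That lemma handles small shifts only. To dispose of large ones we use the secret sharing scheme of Shamir (1979).

For $N\ge1$ fix a prime $\ell_N>N^3+1$. Let $\pi$ be a polynomial of degree at most $N$ over the field with $\ell_N$ elements, with $b=\pi(0)\in\{0,1\}$. Let $P_{N,\pi}$ be the distribution of
$$(N,\ V,\ \pi(V),\ Z,\ \xi).$$
Here $V$, $Z$ and $\xi$ are independent, $V$ is uniform on the nonzero field elements, $Z$ is a path with distribution $\mathcal E_b(s_0/N)$, and $\xi$ is uniform on $[0,1]$. Let $\mathfrak P$ consist of all $P_{N,\pi}$. These distributions are distinct, so we may define
$$\kappa(P_{N,\pi})=b\,s_0^\alpha/c_N.$$

*The estimator for $n\le N$.* Concatenating the $n$ paths gives a path with distribution $\mathcal E_b(s)$, where $s=ns_0/N\le s_0$. Apply the kernel of Lemma 5.4, using $\xi_1$ for the randomization. The result $Y$ has distribution $Q$ shifted by $bs^\alpha$. Put $\kappa^{(n)}=Y/c_n$. The standardized error has distribution $Q$ shifted by
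$$b\,s_0^\alpha\big((n/N)^\alpha-c_n/c_N\big).$$
This shift tends to zero as $n\to\infty$, uniformly in $N\ge n$. For bounded $N/n$ this is the uniform convergence theorem for slowly varying functions. For large $N/n$ use Potter's bound $c_n/c_N\le2(n/N)^{\alpha/2}$, valid for $N\ge n$ and large $n$ (Bingham *et al.* (1987), Theorems 1.2.1 and 1.5.6). By (2.3), $\Delta_Q(t,1)\to0$ as $t\to0$, so the convergence to $Q$ holds in total variation.

*The estimator for $n>N$.* If $N+1$ distinct values of $V$ have appeared, interpolation gives $\pi$ and hence $\kappa(P)$. In that case put $\kappa^{(n)}=\kappa(P)+Y/c_n$, where $Y\sim Q$ is generated from $\xi_1$. Otherwise put $\kappa^{(n)}=0$. The latter event has probability at most $\binom{N+1}2/(\ell_N-1)\le1/N$. For fixed $N$ its probability tends to zero as $n\to\infty$. It therefore tends to zero uniformly in $N<n$.

*The rate bound.* For sample size $n$ take $N=n$. Choose $b$ and the $N$ other coefficients of $\pi$ independently and uniformly. Given $b$, the values of $\pi$ at any $N$ or fewer distinct nonzero points are independent and uniform. So only the paths carry information about $b$.

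Let $\tau$ be the total variation distance between $\mathcal E_0(s_0)$ and $\mathcal E_1(s_0)$. By (5.8), $\tau<1$. No rule guesses $b$ correctly with probability above $(1+\tau)/2$. Hence, for every estimator $T_n$,
$$\inf_{P\in\mathfrak P}P^n\{c_n|T_n-\kappa(P)|<s_0^\alpha/2\}\le(1+\tau)/2<1.\qquad\square$$

The first lemma uses subsampling, as in Politis and Romano (1994).

**LEMMA 5.1.** *Assume* (2.1) *and* (2.2), *with $Q_P$ in a weakly compact set $\mathfrak Q$.*

(a) *There is an estimator $\hat Q_n$, based on the first $\lfloor n/2\rfloor$ observations, with $d(\hat Q_n,Q_P)\to0$ in probability, uniformly on $\mathfrak P_n$.*

(b) *Suppose that for all $Q\in\mathfrak Q$ and $\varepsilon>0$ there are estimators $T_n$ with $\overline{\lim}_QP^n\{c_n|T_n-\kappa(P)|>\varepsilon\}<\varepsilon$. Then some estimator sequence satisfies* (2.4).

PROOF. (a) Put $N=\lfloor n/2\rfloor$. Let $k=k_n\to\infty$ so slowly that $k/N\to0$ and $c_k/c_N\to0$. Compute $\kappa^{(k)}$ on $\lfloor N/k\rfloor$ disjoint blocks, with values $\kappa_j^{(k)}$. Let $\hat Q_n$ be the empirical distribution of the numbers $c_k(\kappa_j^{(k)}-\kappa^{(N)})$.

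Up to a shift that tends to zero in probability uniformly, $\hat Q_n$ is the empirical distribution of the i.i.d. variables $c_k(\kappa_j^{(k)}-\kappa(P))$. Along any sequence of pairs $(n,P)$ with $P\in\mathfrak P_n$, $n\to\infty$ and $Q_P\to Q$, it tends weakly to $Q$ in probability, by Chebyshev's inequality. Compactness gives the assertion.

(b) Fix $\varepsilon$. For each $Q$ there is a radius $\delta_Q$ within which the estimator belonging to $Q$ has asymptotic maximal error probability below $\varepsilon$. Cover $\mathfrak Q$ by finitely many open balls with centers $Q_j$ and radii $\delta_{Q_j}/3$. Select the first $j$ with $d(\hat Q_n,Q_j)<2\delta_{Q_j}/3$, and $j=1$ if there is none. With probability tending uniformly to one, $d(Q_P,Q_j)<\delta_{Q_j}$.

Apply the estimator belonging to $Q_j$ to the next $N$ observations, which are independent of $j$. Its error exceeds $\varepsilon/c_N$ with probability asymptotically at most $\varepsilon$, uniformly on $\mathfrak P_n$. Since $c_n/c_N\to2^\alpha$, letting $\varepsilon=\varepsilon_n\downarrow0$ slowly enough proves (2.4). □

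PROOF OF COROLLARY 2.1. Choose $\hat c_n/c_n\to\infty$ so slowly that (2.4) holds with $\hat c_n$. Extend $v$ to a positive continuous function on all distributions.

With the blocks of Lemma 5.1, the signs of $\kappa_{2j}^{(k)}-\kappa_{2j-1}^{(k)}$ are i.i.d. and symmetric. As $\mathfrak Q$ is compact and contains no point mass, the probability of a nonzero sign is eventually bounded away from zero on $\mathfrak P_n$. Let $\zeta_n$ be their sum divided by the square root of the number of nonzero signs, with $0/0=0$. Then $\zeta_n$ is uniformly asymptotically standard normal. By Slutsky's theorem, $\hat\kappa^{(n)}+v(\hat Q_n)^{1/2}\zeta_n/\hat c_n$ has the required property. □

In the next two lemmas, $X_1,X_2,\ldots$ are i.i.d. with an arbitrary distribution $P$. The letter $h$ denotes a function with $\int h\,dP=0$ and $\int h^2dP\le1$, and $S_k(h)=\sum_{l\le k}h(X_l)$. Inside an expectation, a function on $X^k$ is evaluated at $(X_1,\ldots,X_k)$.

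**LEMMA 5.2.** *For finitely many $i$, let $F_i$ be a test on $X^{k_i}$, $1\le k_i\le N$. Let $U_i$ be its average over the ordered $k_i$-tuples of distinct indices from $\{1,\ldots,N\}$. Then $\operatorname{Var}U_i\le k_i/N$, and for real $w_i$*
$$\Big(\operatorname{Var}\sum_iw_iU_i\Big)^{1/2}\le N^{-1/2}\sup_h\sum_i|w_i|\,\big|E[F_iS_{k_i}(h)]\big|+\sum_i|w_i|\,\frac{k_i}N\,(EF_i)^{1/2}.$$

PROOF. We may symmetrize the $F_i$. In the orthogonal decomposition going back to Hoeffding (1948), the variance of the component of order $j$ of $U_i$ equals that of $F_i$ multiplied by $\binom{k_i}j/\binom Nj\le(k_i/N)^j$. Also $\operatorname{Var}F_i\le EF_i\le1$. This proves the first assertion, and shows that
$$U_i-EU_i=N^{-1}\sum_{l\le N}g_i(X_l)+R_i,\qquad ER_i^2\le(k_i/N)^2EF_i,$$
where $g_i(x)=k_i(E[F_i\mid X_1=x]-EF_i)$. We have $\int g_ih\,dP=E[F_iS_{k_i}(h)]$. The linear part of $\sum w_iU_i$ has standard deviation
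$$N^{-1/2}\Big\|\sum_iw_ig_i\Big\|_2=N^{-1/2}\sup_h\sum_iw_i\int g_ih\,dP.$$
Minkowski's inequality completes the proof. □

The following lemma is akin to the level-one inequality on the discrete cube (Talagrand (1996)). For versions on product spaces under a globalness assumption, see Keller *et al.* (2023). Here no such assumption is available. It is replaced by a correction term that is square summable over scales.

**LEMMA 5.3.** *For every $h$ there is a function $\gamma_h\ge0$ on $(0,\infty)$ with*
$$\sum_{i\in\mathbb Z}\gamma_h(2^iu)^2\le C\qquad\text{for all }u>0,\tag{5.6}$$
*such that for all $k\ge1$, all real $\bar k\ge k$, all $p\in(0,1]$ and all tests $F$ on $X^k$ with $EF\le p$,*
$$\big|E[FS_k(h)]\big|\le C\,(p\bar k)^{1/2}\big(\omega(p)+\gamma_h(p/\bar k)\big).\tag{5.7}$$

PROOF. For $j\ge1$ let $y_j=\inf\{y\ge0:P\{|h|>y\}\le2^{-j}\}$ and $v_j=2^{-j/2}y_j$. The decreasing rearrangement of $|h|$ is at least $y_j$ on $(2^{-j-1},2^{-j})$, so $\sum v_j^2\le2$. Put
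$$\chi(z)=\min(z,1/z)^{1/4},\qquad\gamma_h(u)=\sum_{j\ge1}v_j\,\chi(2^ju).$$
Young's convolution inequality gives (5.6). The right side of (5.7) is nondecreasing in $\bar k$, so we may take $\bar k=k$.

Define $m$ by $2^{m-1}\le k<2^m$. Let $h_0=h1\{|h|\le y_m\}$, and let $h_j=h1\{y_{j-1}<|h|\le y_j\}$ for $j>m$. With $S^{(j)}=\sum_{l\le k}(h_j(X_l)-Eh_j)$, we have $S_k(h)=S^{(0)}+\sum_{j>m}S^{(j)}$ in $L_2$.

By Bernstein's inequality, the upper $u$-quantile of $|S^{(0)}|$ is at most $(2k\log(2/u))^{1/2}+2y_m\log(2/u)$. Integrate over $u\in(0,p)$ and use $y_m\le v_m(2k)^{1/2}$. This gives
$$E\big[F|S^{(0)}|\big]\le C(pk)^{1/2}\big(\omega(p)+v_m\,p^{1/2}\log(e/p)\big).$$
Since $p<2^mp/k\le2p$, we have $p^{1/2}\log(e/p)\le C\chi(2^mp/k)$.

For $j>m$ let $\nu_j$ count the indices $l\le k$ with $h_j(X_l)\ne0$. It is binomial with mean at most $\mu_j=k2^{1-j}\le1$, so $E\nu_j^4\le15\mu_j$. By Hölder's inequality,
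$$\big|E[FS^{(j)}]\big|\le y_j\big(E[F\nu_j]+p\mu_j\big)\le Cy_j\min\big(\mu_j,\ p^{3/4}\mu_j^{1/4}\big).$$
With $z=2^jp/k$, the right side is at most
$$C(pk)^{1/2}v_j\min(z^{-1/2},z^{1/4})\le C(pk)^{1/2}v_j\,\chi(z).$$
Summation over $j$ proves (5.7). □

The last lemma builds an infinitely divisible experiment from Gaussian and Poisson components; for the general theory see Le Cam ((1986), Chapter 9). We use the following theorem of Blackwell (1953). Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be pairs of distributions on standard Borel spaces. Suppose that for every test $f$ there is a test $\varphi$ with $\int\varphi\,dP_b=\int f\,dQ_b$ for $b=0,1$. Then a single Markov kernel maps $P_b$ to $Q_b$ for $b=0,1$.

**LEMMA 5.4.** *Let $Q$ fulfill $(C_\alpha)$. There are $s_0>0$, $B_1<\infty$ and two processes with stationary independent increments whose distributions $\mathcal E_0(s)$ and $\mathcal E_1(s)$ on the time interval $[0,s]$ have the following properties. For all $s>0$,*
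$$\int\big(d\mathcal E_0(s)\,d\mathcal E_1(s)\big)^{1/2}\ge e^{-B_1s}.\tag{5.8}$$
*For each $s\in(0,s_0]$, a single Markov kernel maps $\mathcal E_b(s)$ to $Q$ shifted by $bs^\alpha$, for $b=0,1$.*

PROOF. Choose $i_0$ with $2^{-i/2}(a_i+A)\le1/2$ for $i\ge i_0$. Put $\delta_i=\min(1/2,\,2^{1-i/2}a_i)$. Let $B\ge2^{i_0+1}$ be a constant to be fixed below, and let $s_0=1/B$. Under hypothesis $b$ the process has the following independent components:

1. a Brownian motion with drift $bB$;
2. a Poisson process of rate $B$, all of whose points carry the mark $b$;
3. for each $i\ge0$, a Poisson process of rate $2^{i+3}$ with independent marks in $\{0,1\}$, each equal to $b$ with probability $(1+\delta_i)/2$.

The affinity equals
$$\exp\Big(-s\Big[B^2/8+B+\sum_i2^{i+3}\big(1-(1-\delta_i^2)^{1/2}\big)\Big]\Big).$$
The series is at most $32\sum a_i^2$, which proves (5.8).

Fix $s\le s_0$. Let $\mathcal R$ be the set of pairs $(E_0\varphi,E_1\varphi)$, where $\varphi$ is a test based on the path on $[0,s]$. It is convex, contains the diagonal, and is invariant under $(x,y)\mapsto(1-x,1-y)$. By the symmetry of the two hypotheses it is also invariant under $(x,y)\mapsto(y,x)$.

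By Blackwell's theorem we must show that $(m_f(0),m_f(s^\alpha))\in\mathcal R$ for every test $f$. In view of the two symmetries, it suffices to show that $(x,y)\in\mathcal R$ whenever
$$0\le x<y,\qquad x+y\le1,\qquad y-x\le\Delta_Q(s^\alpha,y).$$
For this it is enough to find $\varphi$ with $E_1\varphi\ge y$ and $E_0\varphi/E_1\varphi\le x/y$. Such a test can be scaled down and then mixed with the constant $y$.

If $y<2^{i_0}s$, let $\varphi$ indicate that component 2 has a point with mark $1$. Then $E_0\varphi=0$ and $E_1\varphi=1-e^{-Bs}\ge Bs/2\ge y$.

Otherwise choose $i\ge i_0$ with $2^is\le y<2^{i+1}s$. By (2.3),
$$y-x\le2^{-i/2}y\big(a_i+A\omega(y)\big)\le y/2.\tag{5.9}$$
Hence $y/2\le x<y\le2/3$.

Suppose that $y\le1/4$ and $a_i\ge A\omega(y)$. Then (5.9) gives $x/y\ge1-\delta_i$. Let $\varphi$ indicate that the $i$-th process in component 3 has a point in $[0,s]$ and that its first point has mark $1$. Then
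$$E_1\varphi\ge\frac{1-e^{-4y}}2\ge y,\qquad\frac{E_0\varphi}{E_1\varphi}=\frac{1-\delta_i}{1+\delta_i}\le\frac xy.$$

In the remaining case $a_i+A\omega(y)\le A'\omega(y)$, where $A'=2A+2\sup_ia_i$. Since $2^{-i}\le2s/y$, (5.9) gives
$$y-x\le A'(2s)^{1/2}\,y\,(\log(e/y))^{1/2}.$$
On $(0,2/3]$ we have $(\Phi^{-1})'(u)\le Cu^{-1}(\log(e/u))^{-1/2}$. As $x\ge y/2$, it follows that $\Phi^{-1}(y)-\Phi^{-1}(x)\le CA's^{1/2}$. Fix $B\ge CA'$. The one-sided test of level $x$ based on component 1 then has power $\Phi(\Phi^{-1}(x)+Bs^{1/2})\ge y$. □
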